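\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Cau}{\mathcal C}
\newcommand{\Poi}{\mathcal P}
\newcommand{\ee}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Universality of Poincar\'e distributions]{Universality of Poincar\'e distributions for iterated arithmetic and harmonic means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean of $n=b^k$ i.i.d.\ real random variables, with $k$ even, obtained by taking arithmetic and harmonic means alternately in blocks of a fixed size $b\ge2$. We assume that the distribution has a bounded density and charges both half-lines, and we assume no moments. Each variable is shifted by $iy_n$, where $0<y_n\to0$. We prove that the law of large numbers holds if and only if $ny_n/\sqrt{\log n}\to\infty$. Below this scale the limit is a Cauchy distribution, and at this scale it is a Poincar\'e distribution on the upper half-plane. As a function of the rescaled shift, the mean converges to the Stieltjes transform of the gamma process, up to location and scale.
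\end{abstract}

\maketitle

\section{Introduction}

The central limit theorem explains why the normal distribution is special: the law that is exactly stable under averaging is also the limit for all non-degenerate data of finite variance. For non-integrable data, the arithmetic mean has a limit law only if the tails are regular. One way around this is to shift real observations $X_j$ by a point $\alpha$ of the upper half-plane $\HH$ and to use the power means $(\frac1n\sum_j(X_j+\alpha)^p)^{1/p}$, as in Akaoka, Okamura and Otobe \cite{AOO}.

Okamura and Otobe \cite{OO}, whose stated motivation is universality for non-integrable variables, found two families for which the expectation of the power mean depends on neither $n\ge2$ nor $p$. They are the Cauchy distributions, for $-1\le p<0$, and the Poincar\'e distributions on $\HH$, for $|p|\le1$. The latter were introduced by Tojo and Yoshino \cite{TY} and are the half-plane form of the hyperboloid distributions \cite{Jensen}. This raises the question whether the two families are also \emph{limit laws}, reached from general real data. We show that they are, for a mean that alternates between $p=1$ and $p=-1$.

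Fix an integer $b\ge2$. Define functions $T_k$ of $b^k$ variables by
\begin{equation}\label{eq:T}
T_0(z):=z,\qquad T_{k+1}(z^{(1)},\dots,z^{(b)}):=\frac{b}{T_k(z^{(1)})+\dots+T_k(z^{(b)})}.
\end{equation}
Thus $T_2$ is the harmonic mean of $b$ arithmetic means. For even $k$ and $n=b^k$, we call $M_n:=T_k$ the \emph{iterated mean}. It is the effective impedance of the hierarchical diamond network.

Let $X_1,X_2,\dots$ be i.i.d.\ with a law $\mu$ that has a bounded density and charges both half-lines. We prove that there are $\gamma\in\HH$ and $\Lambda\in(0,\infty)$, depending on $\mu$ and $b$, with the following property. If $0<y_n\to0$ and $\Lambda ny_n/\sqrt{\log n}\to D\in[0,\infty]$, then
\[
M_n(X_1+iy_n,\dots,X_n+iy_n)\ \Longrightarrow\
\begin{cases}
\text{the Cauchy law }\Cau_\gamma,& D=0,\\
\text{the Poincar\'e law }\Poi_{\gamma,D},& 0<D<\infty,\\
\text{the constant }\gamma,& D=\infty.
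\end{cases}
\]
This is Theorem \ref{thm:three}. It rests on our main result, Theorem \ref{thm:main}, which identifies the limit of the mean as a random holomorphic function of the shift. The limit is the Stieltjes transform of the gamma process, with location and scale given by $\gamma$. As a first step, we determine the atomless laws for which the unshifted mean converges in total variation to a Cauchy law, and we show that the rate is then $O(1/n)$. Laws with atoms and other powers $p$ are not treated.

We now describe the closest earlier work. Wehr \cite{Wehr}, Wehr and Woo \cite{WW} and Goldstein \cite{Gold} proved laws of large numbers and Gaussian limit theorems for hierarchical averages, such as networks of positive resistances. Their averaging hypotheses fail for data of both signs, where $M_n$ has poles. Aizenman and Warzel \cite{AW} showed that Cauchy laws arise generally as boundary values of stationary random Herglotz functions. Exact distributions for trees of inverse Gaussian resistances are due to Barndorff-Nielsen and Koudou \cite{BK}. In physics, the disc form of the Poincar\'e law describes reflection from a weakly disordered wire \cite{BPB}, and the reciprocal exponential law of Theorem \ref{thm:der} describes the time delay of such a wire \cite{TC}. We know of no earlier theorem in which Poincar\'e distributions arise as limits of means of general i.i.d.\ real data.

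The factor $\sqrt{\log n}$ appears because the derivative of $M_n$ in the shift is governed by a critical branching random walk with Markov dependent steps. For ordinary branching random walks this normalization is due to A\"{\i}d\'ekon and Shi \cite{AS}. We prove the version we need, using the spine method \cite{Lyons} and truncated first moments in the spirit of Boutaud and Maillard \cite{BM}. We borrow two further devices. The replacement of a Cauchy variable by its complex parameter goes back to Lloyd \cite{Lloyd} and also underlies \cite{AOO,OO}. Convex functions of the hyperbolic distance were used on trees by Froese, Hasler and Spitzer \cite{FHS}.

The paper is organized as follows. Section \ref{sec:cauchy} treats the unshifted mean. In Section \ref{sec:gamma} we construct an exact solution of \eqref{eq:T} from the gamma process. In Section \ref{sec:der} we find the joint limit of the mean and its derivative, and in Section \ref{sec:main} we deduce the main theorem. Section \ref{sec:appl} contains the applications. In the Appendix we compute a variance that enters $\Lambda$.

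\subsection{Notation}

For $z\in\HH$, let $\Cau_z$ be the Cauchy law with density $p_z(x):=\Im z/(\pi|x-z|^2)$. For real $z$, let $\Cau_z:=\delta_z$. We have $\Cau_z*\Cau_{z'}=\Cau_{z+z'}$. If $X\sim\Cau_z$, then $-X\sim\Cau_{-\bar z}$ and, for $z\ne0$, $1/X\sim\Cau_{1/\bar z}$.

For $\gamma\in\HH$ and $D>0$, the Poincar\'e law $\Poi_{\gamma,D}$ has density
\[
\frac{D}{\pi y^2}\exp\left(-\frac{D|z-\gamma|^2}{y\Im\gamma}\right),\qquad z=x+iy\in\HH.
\]
Its parameter in the notation of \cite{OO} is $(D/\Im\gamma)(1,-\Re\gamma,|\gamma|^2)$.

For atomless $\mu$, let $\mu_k$ be the law of $T_k(X_1,\dots,X_{b^k})$. It is well defined and atomless. We write $\|\cdot\|$ for the total variation norm and $\Rightarrow$ for convergence in law. The letters $\ee$ and $N$ denote standard exponential and standard normal variables. Constants $C,c>0$ may depend on $\mu$ and $b$, and may change from line to line.

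\section{Convergence to Cauchy distributions}\label{sec:cauchy}

In this section $\mu$ is atomless. We consider the following condition.
\begin{itemize}
\item[(N)] $\mu$ charges both $(-\infty,0)$ and $(0,\infty)$, and some $\mu_k$, $k\ge0$, is not singular with respect to Lebesgue measure.
\end{itemize}

\begin{Lem}\label{lem:comp}
If \textup{(N)} holds, then $\mu_k\ge c\,\Cau_i$ for some $k$ and some $c>0$.
\end{Lem}

\begin{proof}
Let $O(\nu)$ be the open set of points near which a law $\nu$ dominates a positive multiple of Lebesgue measure. Let $\bar\mu_k$ be the law of the arithmetic mean of $b$ independent samples from $\mu_k$. If $x\in O(\mu_k)$ and $s_2,\dots,s_b\in\supp\mu_k$, then $(x+s_2+\dots+s_b)/b\in O(\bar\mu_k)$. In particular $O(\mu_k)\subset O(\bar\mu_k)$. If $0\ne x\in O(\bar\mu_k)$, then $1/x\in O(\mu_{k+1})$, and hence $x\in O(\mu_{k+2})$. Similarly, each nonzero point of $\supp\mu$ lies in every $\supp\mu_{2j}$. The convolution square of a bounded integrable function is continuous, so $O(\bar\mu_k)\ne\emptyset$ if $\mu_k$ is not singular.

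Suppose that $0\notin O(\bar\mu_k)$ for all $k$. Then $O:=\bigcup_jO(\mu_{2j})$ is an increasing union, is nonempty, and omits $0$. It is open and is stable under arithmetic means of $b$ points, so it is an interval. It is also stable under $x\mapsto(x+(b-1)s)/b$ for each nonzero $s\in\supp\mu$. Hence its closure contains points of both signs, a contradiction.

Thus $0\in O(\bar\mu_k)$ for some $k$, and $\mu_{k+1}\ge cx^{-2}1_{\{|x|>R\}}dx$ for some $R>0$. The $b$-fold convolution of this density is continuous, positive, and at least $cx^{-2}$ near infinity. Hence $\bar\mu_{k+1}\ge c\,\Cau_i$, and so $\mu_{k+2}\ge c\,\Cau_i$.
\end{proof}

Next we replace this Cauchy component by its parameter and prove a law of large numbers in $\HH$.

\begin{Lem}\label{lem:sub}
If \textup{(N)} holds, then $\liminf_j\|\mu_{2j}-\Cau_\beta\|=0$ for some $\beta\in\HH$.
\end{Lem}

\begin{proof}
Write $\mu_{k_0}=c\,\Cau_i+(1-c)\nu$ with $0<c<1$, and let $Z_{k_0}\sim c\,\delta_i+(1-c)\nu$. Let $Z_{k+1}:=1/\overline{A_k}$, where $A_k$ is the arithmetic mean of $b$ independent copies $Z_k^{(j)}$ of $Z_k$. Then $\mu_k=E[\Cau_{Z_k}]$ for $k\ge k_0$, and $P(Z_k\in\RR)\to0$.

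Let $U_1(z):=1/\Im z$, $U_2(z):=|z|^2/\Im z$ and $U:=U_1+U_2$, all equal to $+\infty$ on $\RR$. The functions $U_1,U_2$ are convex on $\HH$ and are exchanged by $z\mapsto1/\bar z$. The function $U$ is strictly convex and has compact sublevel sets in $\HH$. Moreover $U_1(A_k)\le b\min_jU_1(Z_k^{(j)})$.

Suppose that at most one of $b^2$ inputs has $U>R$. After one step, all $b$ values have $U_2\le bR$, and at least one has $U_1\le R$. After two steps, the value has $U\le2bR$. Therefore
\[
P(U(Z_{k+2})>2bR)\le\tfrac12b^4P(U(Z_k)>R)^2.
\]
By convexity, we also have $P(U(Z_{k+1})>R)\le bP(U(Z_k)>R)$. Starting from $k$ and $R$ with $P(U(Z_k)>R)\le b^{-4}$, we find that $\eta_k:=P(U(Z_k)>(2b)^k)$ decays faster than any exponential.

Let $m_k:=E[U(Z_k);\,U(Z_k)\le(2b)^k]$. Then $m_{k+1}\le m_k-g_k+b(2b)^{k+1}\eta_k$, where
\[
g_k:=E\Bigl[\frac1b\sum_jU(Z_k^{(j)})-U(A_k);\ \max_jU(Z_k^{(j)})\le(2b)^k\Bigr]\ge0.
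\]
Hence $m_k$ is bounded and $g_k\to0$. Along an even subsequence, $Z_k$ converges in law to an $\HH$-valued variable. By Fatou's lemma and strict convexity, this variable is a constant $\beta$. The assertion follows because $z\mapsto\Cau_z$ is continuous on $\HH$ in total variation.
\end{proof}

\begin{Thm}\label{thm:cauchy}
Let $\mu$ be atomless. Then $\mu_{2j}$ converges in total variation to $\Cau_\gamma$ for some $\gamma\in\HH$ if and only if \textup{(N)} holds. In this case $\|\mu_k-\Cau_\gamma\|\le Cb^{-k}$ for even $k$.
\end{Thm}

\begin{proof}
If (N) fails, then either every $\mu_k$ is singular or every $\mu_k$ is carried by a half-line, so convergence is impossible. Assume (N). All indices in this proof are even.

For $\beta\in\HH$, let $h_r(z):=T_r(z,\beta,\dots,\beta)$. The M\"obius map
\begin{equation}\label{eq:h2}
h_2(z)=b\left(\frac{b}{z+(b-1)\beta}+\frac{b-1}{\beta}\right)^{-1}
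\end{equation}
sends $\overline\HH$ into a compact subset of $\HH$. It fixes $\beta$ and $-b\beta$, and $h_2'(\beta)=b^{-2}$. Since the $h_r$ are its iterates,
\begin{equation}\label{eq:hr}
\frac{h_r(z)-\beta}{h_r(z)+b\beta}=b^{-r}\frac{z-\beta}{z+b\beta}.
\end{equation}
Let $\nu:=\mu_k-\Cau_\beta$. Expanding the product measure $(\Cau_\beta+\nu)^{\otimes b^r}$ gives
\begin{equation}\label{eq:lin}
\mu_{k+r}=\Cau_\beta+\mathcal L_r\nu+O_r(\|\nu\|^2),\qquad \mathcal L_r\nu:=b^r\int\Cau_{h_r(x)}\,\nu(dx).
\end{equation}
The map $z\mapsto\Cau_z$ is smooth in total variation. Let $J$ be its derivative at $\beta$, which is real-linear and injective. For every $\nu$ of total mass zero, \eqref{eq:hr} gives
\begin{equation}\label{eq:L}
\mathcal L_r\nu=J\lambda(\nu)+O(b^{-r}\|\nu\|),\qquad \lambda(\nu):=(b+1)\beta\int\frac{x-\beta}{x+b\beta}\,\nu(dx).
\end{equation}
Thus, locally uniformly in $\beta$ and for small $\|\nu\|$,
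\[
\|\mu_{k+r}-\Cau_{\beta+\lambda(\nu)}\|\le Cb^{-r}\|\nu\|+C_r\|\nu\|^2,\qquad|\lambda(\nu)|\le C\|\nu\|.
\]
Fix $r$ so large that the first bound is at most $b^{-3r/4}\|\nu\|$ for all small $\|\nu\|$. Lemma \ref{lem:sub} allows us to start with $\|\nu\|$ arbitrarily small. On iteration, the parameters stay in a fixed neighbourhood and converge geometrically to some $\gamma$. We obtain $\|\mu_k-\Cau_\gamma\|=O(b^{-3k/4})$.

Now take $\beta=\gamma$ and $\nu_k:=\mu_k-\Cau_\gamma$. Put $R_0:=\nu_0$ and $R_k:=\nu_k-\mathcal L_2\nu_{k-2}$, so that $\|R_k\|=O(b^{-3k/2})$ by \eqref{eq:lin}. Since $\mathcal L_2\mathcal L_r=\mathcal L_{r+2}$, \eqref{eq:L} yields
\[
\nu_k=\sum_{j\le k}\mathcal L_{k-j}R_j=J\sum_{j\le k}\lambda(R_j)+O(b^{-k}).
\]
As $\nu_k\to0$, the full series $\sum_j\lambda(R_j)$ vanishes. Its partial sums are therefore $O(b^{-3k/2})$, which proves the rate.
\end{proof}

\section{The gamma process and Poincar\'e distributions}\label{sec:gamma}

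Let $\Gamma$ be the gamma process on $\RR$. This is the random measure with independent increments such that
\begin{equation}\label{eq:laplace}
E\exp\Bigl(-\int f\,d\Gamma\Bigr)=\exp\Bigl(-\int\log(1+f(x))\,dx\Bigr),\qquad\Re f\ge0,
\end{equation}
whenever $\log(1+|f|)$ is integrable.

\begin{Def}
For $\gamma\in\HH$ and $w\in\mathbb C\setminus\RR$, let
\[
\Phi_\gamma(w):=\Re\gamma+\frac{\Im\gamma}{\pi}\lim_{R\to\infty}\int_{-R}^R\frac{\Gamma(dx)}{x-w}.
\]
\end{Def}

The limit exists almost surely and in $L^2$, because $\int_{1<|x|\le R}x^{-1}\Gamma(dx)$ is an $L^2$-bounded martingale in $R$. We have $\int|x|^{-s}\Gamma(dx)<\infty$ almost surely for every $s>1$. Hence the same formula defines $\Phi_\gamma(0)$, and we may put $\Phi_\gamma'(0):=\pi^{-1}\Im\gamma\int x^{-2}\Gamma(dx)$. Since $|x-w|\ge|x||\Im w|/|w|$,
\begin{equation}\label{eq:taylor}
|\Phi_\gamma(w)-\Phi_\gamma(0)-\Phi_\gamma'(0)w|\le C\frac{|w|^3}{|\Im w|}V,\qquad V:=\int\frac{\Gamma(dx)}{|x|^3}.
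\end{equation}
By \eqref{eq:laplace}, $Ee^{-sV}=\exp(-cs^{1/3})$, and so $P(V>t)\le Ct^{-1/3}$.

\begin{Prop}\label{prop:marg}
\textup{(i)} For $w\in\HH$, we have $\Phi_\gamma(w)\sim\Poi_{\gamma,\pi\Im w}$.

\textup{(ii)} We have $\Phi_\gamma(0)\sim\Cau_\gamma$ and $p_\gamma(\Phi_\gamma(0))\Phi_\gamma'(0)=1/\ee$, where $\ee$ is standard exponential and independent of $\Phi_\gamma(0)$.
\end{Prop}

\begin{proof}
We may take $\gamma=i$ and, by stationarity, $w=iy$. For real $t$ and $s,y\ge0$, factoring the numerator gives
\[
\lim_{R\to\infty}\int_{-R}^R\log\frac{x^2-itx+y^2+s}{x^2+y^2}\,dx=\pi\bigl(\sqrt{t^2+4y^2+4s}-2y\bigr).
\]
With $D=\pi y$, this and \eqref{eq:laplace} give
\[
E\exp\bigl(it\Re\Phi_i(iy)-s\Im\Phi_i(iy)\bigr)=\exp\bigl(2D-\sqrt{t^2+4Ds+4D^2}\bigr).
\]
For $\Poi_{i,D}$, integration in the real part reduces the same transform to
\[
\sqrt{D/\pi}\,e^{2D}\int_0^\infty v^{-3/2}\exp\Bigl(-\Bigl(D+s+\frac{t^2}{4D}\Bigr)v-\frac Dv\Bigr)dv,
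\]
which has the same value. This proves (i).

In the same way, $E\exp(it\Phi_i(0)-s\Phi_i'(0))=\exp(-\sqrt{t^2+4\pi s})$. This is the transform of $(N'/N,\,2\pi/N^2)$ for independent standard normal $N,N'$. Assertion (ii) follows with $\ee=(N^2+N'^2)/2$.
\end{proof}

\begin{Prop}\label{prop:inv}
The following identities hold in law, as random functions.

\textup{(i)} The arithmetic mean of $b$ independent copies of $\Phi_\gamma$ equals $\Phi_\gamma(b\,\cdot)$.

\textup{(ii)} For every M\"obius automorphism $\tau$ of $\HH$, $\tau\circ\Phi_\gamma$ equals $\Phi_{\tau(\gamma)}$.
\end{Prop}

\begin{proof}
The sum of $b$ independent copies of $\Gamma$, pushed forward by $x\mapsto bx$, is a copy of $\Gamma$. This gives (i).

Assertion (ii) is clear for affine maps. It therefore suffices to show that the law of $\Phi:=\Phi_i$ is invariant under the rotations about $i$, which form the flow of the vector field $1+z^2$. Fix $w_1,\dots,w_r\in\HH$ and $\lambda_1,\dots,\lambda_r\in\mathbb C$. Put
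\[
\phi(x):=\frac1\pi\Re\sum_j\frac{\lambda_j}{x-w_j},\qquad g:=\frac1{1-i\phi},\qquad\ell:=\Re\sum_j\lambda_j.
\]
Let $\Phi^R$ be the truncation of $\Phi$ to $[-R,R]$, and let $L_R:=\int_{-R}^R\phi\,d\Gamma=\Re\sum_j\lambda_j\Phi^R(w_j)$. By partial fractions,
\[
\Re\sum_j\lambda_j\Phi^R(w_j)^2=-\frac1\pi\iint_{[-R,R]^2}\frac{\phi(x)-\phi(y)}{x-y}\,\Gamma(dx)\Gamma(dy).
\]
Differentiating \eqref{eq:laplace} twice shows that, on $[-R,R]^2$,
\[
E[e^{iL_R}\Gamma(dx)\Gamma(dy)]=E[e^{iL_R}]\bigl(g(x)g(y)\,dx\,dy+g(x)^2dx\,\delta_x(dy)\bigr).
\]
Since $g(x)-g(y)=ig(x)g(y)(\phi(x)-\phi(y))$, we obtain
\[
\frac{E[e^{iL_R}\Re\sum_j\lambda_j\Phi^R(w_j)^2]}{E[e^{iL_R}]}
=\frac i\pi\Bigl(\iint_{[-R,R]^2}\frac{g(x)-g(y)}{x-y}\,dx\,dy+g(R)-g(-R)\Bigr).
\]
The double integral equals $2\int_{-R}^R(g(x)-1)\log\frac{R+x}{R-x}\,dx$. At infinity $g(x)-1=i\ell/(\pi x)+O(x^{-2})$, and $\int_{-1}^1u^{-1}\log\frac{1+u}{1-u}\,du=\pi^2/2$. Hence the double integral tends to $i\pi\ell$, and the right side tends to $-\ell$. As $\Phi^R(w_j)\to\Phi(w_j)$ in $L^2$,
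\[
E\Bigl[e^{i\Re\sum_j\lambda_j\Phi(w_j)}\,\Re\sum_j\lambda_j\bigl(1+\Phi(w_j)^2\bigr)\Bigr]=0.
\]
By Fourier inversion, the derivative of every $f\in C_c^\infty(\HH^r)$ along the field $(1+z_j^2)_j$ has mean zero under the law of $(\Phi(w_j))_j$. The flow preserves $C_c^\infty(\HH^r)$, so it preserves this law.
\end{proof}

\begin{Cor}\label{cor:exact}
If $|\gamma|=1$, then $T_k$ applied to $b^k$ independent copies of $\Phi_\gamma$ has the law of $\Phi_\gamma((-b)^k\,\cdot)$.
\end{Cor}

\begin{proof}
By Proposition \ref{prop:inv} (ii) and the reflection symmetry of $\Gamma$, the functions $1/\Phi_\gamma$, $-\Phi_{-\bar\gamma}$ and $\Phi_\gamma(-\,\cdot)$ have the same law. Combine this with Proposition \ref{prop:inv} (i).
\end{proof}

\section{Derivative of the iterated mean}\label{sec:der}

From now on we assume the following condition, which implies (N).
\begin{itemize}
\item[(B)] $\mu$ has a bounded density $\rho$ and charges both half-lines.
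\end{itemize}
Let $\gamma$ be as in Theorem \ref{thm:cauchy}. Since $M_n$ is homogeneous, we divide the data by $|\gamma|$ and assume that $|\gamma|=1$. Then one step of \eqref{eq:T} preserves $\Cau_\gamma$, so
\begin{equation}\label{eq:rate}
\|\mu_k-\Cau_\gamma\|\le Cb^{-k}\qquad\text{for all }k\ge0.
\end{equation}
We write $p:=p_\gamma$. The pair $(\xi,\ee)$ consists of independent variables with $\xi\sim\Cau_\gamma$.

\subsection{A change of variables}

Place the $X_j$ at the leaves of the $b$-ary tree of height $k$ with root $o$. We write $|u|$ for the depth of $u$, and $u<v$ if $u$ is a strict ancestor of $v$. Let $F_u(w)$ be $T_{k-|u|}$ applied to the variables $X_j+w$ below $u$. Put
\[
x_u:=F_u(0),\qquad W_u:=b^{|u|-k}p(x_u)|F_u'(0)|.
\]
All derivatives at a given depth have the same sign. Hence, summing over the children $v$ of $u$,
\begin{equation}\label{eq:W}
W_u=\sum_va_vW_v,\qquad a_v:=\frac{x_u^2\,p(x_u)}{b^2p(x_v)}=\frac{|x_v-\gamma|^2}{|b/x_u-b\gamma|^2}.
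\end{equation}
Let $q_o:=1$, and let $q_v:=q_ua_v$ for a child $v$ of $u$. Then $W_o=\sum_{|v|=m}q_vW_v$ for each $m\le k$. When $\mu=\Cau_\gamma$, we speak of the \emph{Cauchy tree}. Its first $m$ generations again form a Cauchy tree.

Fix a path $o=u_0,\dots,u_k$ to a leaf. Let $S_j$ be the sum of $x_v$ over the siblings $v$ of $u_j$. For real $x\ne0$, let $P_x^k$ be the law under which the leaves other than $u_k$ are i.i.d.\ with law $\mu$, while the value at $u_k$ is chosen so that $x_o=x$. Then the $S_j$ are independent, and $\xi_j:=x_{u_j}$ and $Y_j:=\log q_{u_j}$ satisfy
\begin{equation}\label{eq:chain}
\xi_0=x,\qquad\xi_j=\frac b{\xi_{j-1}}-S_j,\qquad Y_j-Y_{j-1}=2\log\frac{|\xi_j-\gamma|}{|b/\xi_{j-1}-b\gamma|}.
\end{equation}
Both moduli in the last ratio are at least $\Im\gamma$, and they differ by at most $|S_j|+b$. Therefore
\begin{equation}\label{eq:incr}
|Y_j-Y_{j-1}|\le C+2\log(1+|S_j|).
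\end{equation}
In the Cauchy tree the $S_j$ are i.i.d.\ with law $\Cau_{(b-1)\gamma}$. We then call \eqref{eq:chain} the \emph{Cauchy chain}, denote its law by $P_x^*$, and put $P^*:=\int P_x^*\,p(x)dx$.

\begin{Lem}\label{lem:spine}
For every nonnegative function $G$ of the values at the leaves,
\[
E[b^kq_{u_k}W_{u_k}G]=\int E_x^k[\rho(\xi_k)G]\,p(x)\,dx.
\]
\end{Lem}

\begin{proof}
With the other leaves fixed, $x_o$ is a M\"obius function of $x_{u_k}$. By the chain rule, $b^kq_{u_k}W_{u_k}=p(x_o)|\partial x_o/\partial x_{u_k}|$. Change the variable from $x_{u_k}$ to $x_o$.
\end{proof}

By the symmetry between the leaves, the lemma gives
\begin{equation}\label{eq:palm}
E[W_oG(x_o,W_o)]=\int E_x^k[\rho(\xi_k)G(x,W_o)]\,p(x)\,dx.
\end{equation}
In particular $EW_o\le\|\rho\|_\infty$, and $\mu_k$ has the density
\begin{equation}\label{eq:density}
\rho_k(x):=p(x)E_x^k[\rho(\xi_k)/W_o].
\end{equation}
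In the Cauchy tree, if $G(v)\ge0$ is a fixed function of the values on the path from $o$ to $v$, the lemma gives
\begin{equation}\label{eq:many}
E\sum_{|v|=m}q_vG(v)=E^*G(u_m).
\end{equation}

\subsection{The Cauchy tree}

For $y\ge0$, let $B_m^y:=\{\max_{j\le m}Y_j\le y\}$, and let $\gamma_*:=-b\bar\gamma$.

\begin{Lem}\label{lem:walk}
The following assertions hold under $P_x^*$, uniformly in $x$.

\textup{(i)} For $j\ge2$, the law of $\xi_j$ has density at most $Cp$ and is within $Ce^{-cj}$ of $\Cau_{\gamma_*}$ in total variation.

\textup{(ii)} $Y$ is a martingale, and $E_x^*e^{sY_j}\le e^{Cs^2j}$ for $|s|\le1/8$.

\textup{(iii)} For some $\sigma>0$, the process $Y_{\lfloor mt\rfloor}/(\sigma\sqrt m)$ converges in law to standard Brownian motion.

\textup{(iv)} $P_x^*(B_m^y)\le C(1+y)/\sqrt m$ and $E_x^*[Y_m^2;B_m^y]\le C(1+y)\sqrt m$.
\end{Lem}

\begin{proof}
(i) We have $\xi_j\sim\Cau_{z_j}$, where $z_0=x$ and $z_j=b/\bar z_{j-1}-(b-1)\bar\gamma$. This map fixes $\gamma_*$. Its second iterate is a M\"obius map of $\overline\HH$ into a compact subset of $\HH$, and hence a strict hyperbolic contraction.

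(ii) Given the past, an increment is $2\log R$. Here $R=|u-S-\gamma|/|u-b\gamma|$, the number $u$ is real, and $S\sim\Cau_{(b-1)\gamma}$. The Poisson formula for $s\mapsto\log|s+\gamma-u|$ gives $E\log R=0$. By \eqref{eq:incr}, $Ee^{|\log R|/2}\le C$. These two facts give (ii).

(iii) The conditional variance of an increment is a bounded positive function of $\xi_{j-1}$. By (i), its time averages converge in $L^2$ to its integral $\sigma^2$ against $\Cau_{\gamma_*}$. The Lindeberg condition follows from \eqref{eq:incr}. The martingale invariance principle \cite[Theorem 18.2]{Bill} thus applies along every sequence of starting points.

(iv) We have $P(R>t)\ge c/(t(1+|u|))$ for $t\ge1$. The matching upper bound holds for $t\ge t_0$, with $t_0$ independent of $u$. Hence $P(R>st)\le CP(R>t)/s$ for $s,t\ge1$, and the mean overshoot of $Y$ over any level is bounded. Optional stopping gives $E_x^*[y-Y_m;B_m^y]\le y+C$.

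By (iii), there is $\eta>0$ such that $\sup_xP_x^*(B_m^{\eta\sqrt m})\le1/2$ for large $m$. Splitting according to whether $y-Y_m>\eta\sqrt m$, we get
\[
P_x^*(B_{2m}^y)\le\frac{y+C}{\eta\sqrt m}+\frac12P_x^*(B_m^y).
\]
Iteration proves the first bound. For the second, stop $Y$ when it first exceeds $y$. The stopped martingale has second moment at most $C\sum_{j<m}P_x^*(B_j^y)$ at time $m$.
\end{proof}

\begin{Lem}\label{lem:weights}
In the Cauchy tree the following assertions hold.

\textup{(i)} $P(\max_{|v|\le m}q_v>e^y)\le e^{-y}$ for $y\ge0$.

\textup{(ii)} The sequences $\sqrt m\sum_{|v|=m}q_v$ and $m^{-1/2}\sum_{|v|=m}q_v\log^2q_v$ are tight.

\textup{(iii)} If $H_m:=\sum_{|v|=m}q_v\log_+(1/q_v)$, then $(x_o,H_m)\Rightarrow(\xi,1/\ee)$.
\end{Lem}

\begin{proof}
For (i), apply \eqref{eq:many} at each depth to the vertices at which $q$ first exceeds $e^y$. Outside the event in (i), all paths satisfy $B_m^y$. So (ii) follows from \eqref{eq:many} and Lemma \ref{lem:walk} (iv).

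For (iii), put independent copies of $\Phi_\gamma$ at depth $m$ and differentiate at $0$. By Corollary \ref{cor:exact} and Proposition \ref{prop:marg} (ii), the pair $(x_o,\sum_{|v|=m}q_v/\ee_v)$ has the law of $(\xi,1/\ee)$. Here the $\ee_v$ are i.i.d.\ and independent of the Cauchy tree. With $\ell(s):=Ee^{-s/\ee}$, this gives
\[
E\Bigl[f(x_o)\prod_{|v|=m}\ell(\lambda q_v)\Bigr]=\ell(\lambda)Ef(\xi)
\]
for bounded $f$ and $\lambda>0$. As $s\to0$, we have $-\log\ell(s)=s\log(1/s)+O(s)$. By (ii), $\sum_{|v|=m} q_v\to0$ in probability. Thus the product equals $\exp(-\lambda H_m+o_P(1))$, and (iii) follows.
\end{proof}

\subsection{General distributions}

The siblings of $u_j$ have law $\mu_{k-j}$. By \eqref{eq:rate}, we can couple the $S_j$, independently for different $j$, with those of a Cauchy chain. The event $\Omega_j$ that they agree up to time $j$ then satisfies
\begin{equation}\label{eq:couple}
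P_x^k(\Omega_j^c)\le Cb^{j-k}.
\end{equation}
For fixed $L$, the last $L$ increments of $Y$ are tight by \eqref{eq:incr}. Hence Lemma \ref{lem:walk} (iii), with $m=k$ and $0\le t\le1$, holds under $P_x^k$ as well, uniformly in $x$.

\begin{Prop}\label{prop:half}
There is $\kappa\in(0,\infty)$ such that, uniformly in $x\ne0$ and $t\in\RR$,
\[
\lim_{k\to\infty}E_x^k\bigl[\rho(\xi_k);\ \log W_o\le t\sigma\sqrt k\bigr]=\kappa P(|N|\le t).
\]
\end{Prop}

\begin{proof}
Let $\kappa_k(x):=E_x^k\rho(\xi_k)\le\|\rho\|_\infty$. By the Markov property, $\kappa_k(x)=E_x^k\kappa_L(\xi_{k-L})$. The law of $\xi_{k-L}$ is within $Cb^{-L}+Ce^{-c(k-L)}$ of $\Cau_{\gamma_*}$. Hence $\kappa_k$ converges uniformly to the constant
\[
\kappa:=\lim_{L\to\infty}\int\kappa_L\,d\Cau_{\gamma_*}.
\]
By \eqref{eq:density}, $\kappa_L>0$ wherever $\rho_L>0$, and $\rho_L\to p$ in $L^1$. So we may fix a large $L$, and then $\eta>0$, such that $P_x^k(\kappa_L(\xi_{k-L})>\eta)\ge1/2$ for all large $k$. Thus $\kappa>0$.

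We next compare $\log W_o$ with $\max_jY_j$. By \eqref{eq:W},
\[
W_o\le Ce^{\max_jY_j}\Bigl(1+\sum_v(1+x_v^2)W_v\Bigr),
\]
where $v$ runs over the siblings of $u_1,\dots,u_k$. Their subtrees have their original laws. Hence $\sum_vW_v=O_P(k)$, and $\max_v|x_v|=O_P(k)$ by \eqref{eq:rate}. So $\log W_o\le\max_jY_j+O_P(\log k)$.

Conversely, $W_o\ge e^{Y_j}W_{u_j}$ for each $j$. By the Markov property, \eqref{eq:density} and Lemma \ref{lem:walk} (i), for $j\ge2$,
\[
E_x^k[\rho(\xi_k)/W_{u_j};\,\Omega_j]\le E_x^*[\rho_{k-j}(\xi_j)/p(\xi_j)]\le C.
\]
Consider the measure $\rho(\xi_k)\,dP_x^k$. Outside a set of mass $O(b^{-L}+1/k)$, we have $W_{u_j}\ge k^{-2}$ for all $2\le j\le k-L$. Thus, for fixed $L$, we have $\log W_o=\max_{j\le k-L}Y_j+o(\sqrt k)$ outside a set of mass $O(b^{-L})+o(1)$.

On events determined by time $k-L$, we may replace $\rho(\xi_k)$ by $\kappa_L(\xi_{k-L})$, which is uniformly close to $\kappa$. The maximum of Brownian motion on $[0,1]$ has the law of $|N|$. Letting $k\to\infty$ and then $L\to\infty$ proves the assertion for each $t$. Uniformity in $t$ follows from monotonicity and the convergence of the total mass.
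\end{proof}

Define
\[
s_k:=\frac\sigma\kappa\sqrt{\frac{\pi k}2},\qquad\varepsilon_k:=s_kb^{-k}.
\]

\begin{Thm}\label{thm:der}
Assume \textup{(B)} and $|\gamma|=1$. Then $(x_o,s_kW_o)\Rightarrow(\xi,1/\ee)$ as $k\to\infty$.
\end{Thm}

\begin{proof}
Let $L_l(s,x):=E[e^{-sW_o}\mid x_o=x]$ in the tree of height $l$. By \eqref{eq:palm}, we may take
\[
1-L_l(s,x)=\frac{p(x)}{\rho_l(x)}\,s\,E_x^l[\rho(\xi_l)\psi(sW_o)],\qquad\psi(t):=\frac{1-e^{-t}}t,
\]
wherever $\rho_l(x)>0$. The function $\psi$ is the tail function of a positive random variable. So Proposition \ref{prop:half} shows that the last expectation is
\[
\kappa P\bigl(\sigma\sqrt l\,|N|\le\log(1/s)\bigr)+o(1),
\]
uniformly in $s$ and $x$. Also $P(|N|\le t)=\sqrt{2/\pi}\,t_++O(t^2)$.

Fix $\lambda>0$. Since $\log(\lambda s_k)=o(\sqrt k)$, there is a sequence $\eta_k\to0$ with $\eta_k\ge k^{-1/2}$ such that
\begin{equation}\label{eq:cond}
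1-L_l(\lambda s_kq,x)=\frac{p(x)}{\rho_l(x)}\,\lambda q\Bigl(\sqrt{\frac kl}\log_+\frac1q+O\Bigl(\frac{\log^2q}{\sqrt k}+\eta_k\sqrt k\Bigr)\Bigr),
\end{equation}
uniformly in $k/2\le l\le k$, $q>0$ and $x$.

Take $m:=\lceil\eta_kk\rceil$ and $l:=k-m$. Conditioning on the values at depth $m$, we have for bounded continuous $f$
\[
E[f(x_o)e^{-\lambda s_kW_o}]=E\Bigl[f(x_o)\prod_{|v|=m}L_l(\lambda s_kq_v,x_v)\Bigr].
\]
Since $b^m\|\mu_l-\Cau_\gamma\|\to0$, we may replace the first $m$ generations by a Cauchy tree. For the same reason, $\max_{|v|=m}|\rho_l(x_v)/p(x_v)-1|\to0$ in probability. By Lemma \ref{lem:weights} (ii), the errors in \eqref{eq:cond} sum over $v$ to
\[
O_P\bigl(\sqrt{m/k}+\eta_k\sqrt{k/m}\bigr)=o_P(1),
\]
and $\max_{|v|=m}q_v\to0$ in probability. As $H_m$ is tight, the product equals $\exp(-\lambda H_m+o_P(1))$. Lemma \ref{lem:weights} (iii) completes the proof.
\end{proof}

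\section{Convergence to the gamma process}\label{sec:main}

Theorem \ref{thm:der} says that the value and the derivative of $F_o(\varepsilon_k\,\cdot)$ at $0$ behave like those of $\Phi_\gamma$. To recover the whole function, we linearize all subtrees at a large depth $m$ and control the error at the root. Fix $w\in\HH$ and put $K:=|w|^2/\Im w$. Constants may now depend on $w$.

We consider two families of functions $(f_u)$ on $\HH$. Both satisfy $f_u=b/\sum_vf_v$, where $v$ runs over the children of $u$.
\begin{itemize}
\item In the \emph{sample tree} of even height $k$, we take $f_u:=F_u(\varepsilon_k\,\cdot)$.
\item In the \emph{gamma tree} of even height $m$, the leaves carry independent copies of $\Phi_\gamma(b^{-m}\,\cdot)$.
\end{itemize}
In both trees put
\[
x_u:=f_u(0),\quad t_u:=|f_u'(0)|,\quad r_u:=\frac{t_u}{|x_u|},\quad d_u:=\frac{|f_u(w)-x_u-f_u'(0)w|}{t_u}.
\]
Let $Q(o):=1$, and divide $Q(u)$ among the children $v$ of $u$ in proportion to $t_v$. Since $t_u=x_u^2b^{-1}\sum_vt_v$, we have $Q(v)=(t_v/t_o)\prod_{u<v}(x_u^2/b)$. For even $m$, define
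\begin{gather*}
\hat f_m(w):=T_m\bigl((x_v+t_vw)_{|v|=m}\bigr),\\
\mathcal E_m:=\sum_{|v|=m}Q(v)d_v,\qquad A_m:=\max_{|v|=m}\prod_{u<v}(1+Kr_u)^2.
\end{gather*}
Thus $\mathcal E_m$ is the average error of linearization at depth $m$. The next lemma shows that $A_m$ bounds its amplification.

\begin{Lem}\label{lem:det}
In both trees, $|f_u(w)-x_u|\le Kt_u$ and $d_u\le2K$. Moreover,
\begin{gather}
Q(u)d_u\le K^2Q(u)r_u+\sum_{v\text{ child of }u}Q(v)d_v\qquad\text{if $u$ is not a leaf},\label{eq:down}\\
|f_o(w)-\hat f_m(w)|\le t_oA_m\mathcal E_m.\label{eq:up}
\end{gather}
\end{Lem}

\begin{proof}
One of $\pm f_u$ maps $\HH$ into itself. Julia's lemma gives $|f_u(w)-x_u|^2\le Kt_u|\Im f_u(w)|$, and the first two bounds follow.

Let $g:=1/f_u$, the arithmetic mean of the children. Then
\begin{align*}
f_u(w)-x_u-f_u'(0)w={}&-x_u^2\bigl(g(w)-g(0)-g'(0)w\bigr)\\
&-x_u(f_u(w)-x_u)(g(w)-g(0)),
\end{align*}
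and $|g(w)-g(0)|\le Kt_u/x_u^2$. This proves \eqref{eq:down}.

Let $\tilde f_u$ be the functions generated by the linearized inputs at depth $m$. They have the same values and derivatives at $0$ as the $f_u$. So $|f_u(w)|$ and $|\tilde f_u(w)|$ are both at most $|x_u|(1+Kr_u)$, and
\[
|f_u(w)-\tilde f_u(w)|\le(1+Kr_u)^2\,\frac{x_u^2}b\sum_v|f_v(w)-\tilde f_v(w)|.
\]
Iteration gives \eqref{eq:up}.
\end{proof}

Let $\chi(x):=|x|p(x)$. This function is bounded, and $\Cau_\gamma(\chi<t)\le Ct$.

\begin{Lem}\label{lem:sample}
In the sample tree, $\lim_{m\to\infty}\limsup_{k\to\infty}P(\mathcal E_m>e^{-cm})=0$ for some $c>0$.
\end{Lem}

\begin{proof}
Here $Q(v)=q_vW_v/W_o$ and $r_v=b^{-|v|}s_kW_v/\chi(x_v)$. Call $v$ \emph{bad} if
\[
\min\{q_v,\chi(x_v)\}<b^{-|v|/4}.
\]
If $v$ is not bad, then $Q(v)\le1$ gives $r_v\le b^{-|v|/2}s_kW_o$. Iterate \eqref{eq:down} downward from depth $m$, stopping at bad vertices and at the leaves, where $d_v=0$. We obtain
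\[
\mathcal E_m\le Cb^{-m/2}s_kW_o+\frac{2KR_m}{s_kW_o}.
\]
Here $R_m:=s_k\sum_zq_zW_z$, and $z$ runs over the leaves whose path contains a bad vertex of depth at least $m$. By Theorem \ref{thm:der}, it suffices to prove the assertion with $R_m$ in place of $\mathcal E_m$.

Let $l:=\lfloor k/10\rfloor$. By \eqref{eq:rate}, the first $3l$ generations are within $o(1)$ of a Cauchy tree in total variation. By Lemma \ref{lem:weights} (i), the event $\{\max_{|v|\le3l}q_v\le e^m\}$ has probability at least $1-e^{-m}-o(1)$. By Lemma \ref{lem:spine}, the expectation of $R_m$ on this event is at most
\begin{equation}\label{eq:bad}
C\sqrt k\,\sup_xP_x^k\bigl(B_{3l}^m\cap\{u_j\text{ is bad for some }j\ge m\}\bigr).
\end{equation}
We show that the upper limit of \eqref{eq:bad} as $k\to\infty$ is at most $Ce^{-cm}$. Markov's inequality then finishes the proof.

First consider $m\le j\le2l$. By \eqref{eq:couple}, we may use the Cauchy chain up to time $3l$, at a cost exponentially small in $k$. Lemma \ref{lem:walk} (i) and (ii) give $P_x^*(u_j\text{ is bad})\le Ce^{-cj}$. By the Markov property at time $j$, Lemma \ref{lem:walk} (iv) and the Cauchy--Schwarz inequality,
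\[
P_x^*(B_{3l}^m,\ u_j\text{ is bad})\le\frac C{\sqrt l}E_x^*[1+m+|Y_j|;\ u_j\text{ is bad}]\le\frac{Ce^{-cj}}{\sqrt k}.
\]
These $j$ contribute at most $Ce^{-cm}+o(1)$ to \eqref{eq:bad}.

Now consider $j>2l$. The event $Y_l<-\frac l4\log b$ has probability $O(e^{-ck})$. Outside it, a bad vertex $u_j$ forces
\[
Y_j-Y_l<-\tfrac l4\log b\qquad\text{or}\qquad\chi(\xi_j)<b^{-l/2}.
\]
We claim that, given the first $l$ steps, the probability that this happens for some $j>2l$ tends to $0$ uniformly. For the first alternative, this follows from the invariance principle under $P_{\xi_l}^{k-l}$. For the second, couple with a Cauchy chain from time $l$ to time $k-L$, at a cost $Cb^{-L}$. By Lemma \ref{lem:walk} (i), the times $j\le k-L$ contribute at most $Ckb^{-l/2}$. On the coupling event, $\xi_{k-L}$ has density at most $Cp$. So the law of the last $L$ values is dominated by a finite measure on $(\RR\setminus\{0\})^L$ that does not depend on $k$ or $\xi_l$. These values contribute $o(1)$, and the claim follows on letting $L\to\infty$.

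Since $P_x^k(B_l^m)\le C(1+m)/\sqrt k$, the times $j>2l$ contribute $o(1)$ to \eqref{eq:bad}.
\end{proof}

\begin{Lem}\label{lem:gam}
In the gamma tree, as $m\to\infty$, we have:

\textup{(i)} $P(\mathcal E_m>e^{-cm})\to0$ for some $c>0$;

\textup{(ii)} $m^{-1}\log A_m\to0$ in probability.
\end{Lem}

\begin{proof}
The $x_u$ form a Cauchy tree. By Corollary \ref{cor:exact} and Proposition \ref{prop:marg} (ii),
\[
\theta_u:=p(x_u)t_u=b^{-|u|}/\ee_u,
\]
where $\ee_u$ is standard exponential and independent of $x_u$. Also $Q(v)=\ee_oq_v/\ee_v$.

(i) With probability tending to $1$, we have $1/m<\ee_o<m$, and $\ee_v>b^{-2m}$ for all leaves $v$. We bound $\sum_vq_vd_v/\ee_v$ on this event. For the leaves with $q_v<b^{-m/4}$, we use $d_v\le2K$. By \eqref{eq:many} and Lemma \ref{lem:walk} (ii), their expected contribution is at most
\[
2K\,E[1/\ee;\ \ee>b^{-2m}]\;P^*\bigl(Y_m<-\tfrac m4\log b\bigr)\le Ce^{-cm}.
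\]
For the other leaves, $Q(v)\le1$ gives $1/\ee_v\le mb^{m/4}$. Together with \eqref{eq:taylor}, this yields
\[
d_v/\ee_v\le C\min\{b^{m/3},\,b^{-m}V_v\},
\]
where $V_v$ is the copy of $V$ at $v$. The right side has mean at most $Cb^{-m/9}$. Apply \eqref{eq:many} to its conditional mean given $x_v$. Since $\xi_m$ has density at most $Cp$, the expected contribution of these leaves is also at most $Cb^{-m/9}$. This proves (i).

(ii) Since $r_u=b^{-|u|}/(\ee_u\chi(x_u))$ and $P(\ee\chi(\xi)<s)\le Cs\log(2+1/s)$,
\begin{equation}\label{eq:r}
P(r_u>t)\le Cmb^{-|u|}/t,\qquad 1/(2m)\le t\le m^3.
\end{equation}
So, with probability tending to $1$, all vertices satisfy $r_u\le m^3$. They then satisfy $\theta_u\le C_0m^3$, where $C_0:=\sup\chi$. Call $u$ \emph{large} if $r_u>1/m$. The expected number of large vertices is $O(m^3)$. We show that few of them lie on any one path.

Let $u<v$ with $|u|\ge\sqrt m$ and $|v|-|u|\ge\sqrt m$. Let $v'$ be the grandparent of $v$, and put $l:=|v'|-|u|$. By the chain rule,
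\[
\theta_u=\Pi\theta_{v'}+\Theta,\qquad\Pi:=b^lq_{v'}/q_u,\qquad0\le\Theta\le\theta_u.
\]
Here $x_u$, $\Pi$ and $\Theta$ depend only on $x_{v'}$ and on the leaves not below $v'$. If $u$ is large and $\theta_{v'}\le C_0m^3$, then the event
\[
I:=\{C_0m^3\Pi+\Theta>\chi(x_u)/m\}
\]
occurs. For a small fixed $s>0$, \eqref{eq:many} and Lemma \ref{lem:walk} (ii) give
\[
E\Pi^{1-s}=b^{-sl}E^*e^{-sY_l}\le e^{-cl}.
\]
We combine this with the bound $\Cau_\gamma(\chi<t)\le Ct$, and we apply \eqref{eq:r} to $\Theta/\chi(x_u)\le r_u$. This gives $P(I)\le Ce^{-c\sqrt m}$.

Given the subtree of $v$, the variable $x_{v'}$ has law $\Cau_{h_2(x_v)}$, with $\beta=\gamma$ in \eqref{eq:h2}. Its density is at most $Cp$, so the conditional probability of $I$ is at most $CP(I)$. Summing over pairs, the probability that $v$ is large and $I$ occurs for some such pair is at most $Cm^4e^{-c\sqrt m}$.

Thus, with probability tending to $1$, every path contains at most $2\sqrt m+2$ large vertices. In that case $A_m\le(1+K/m)^{2m}(1+Km^3)^{4\sqrt m+4}$.
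\end{proof}

We can now state the main theorem, without the normalization $|\gamma|=1$. Let $\sigma$ and $\kappa$ be the constants attached to $X_1/|\gamma|$, and put
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\kappa\sqrt{2\pi\log b}}{\sigma|\gamma|},\qquad\varepsilon_k:=\frac{\pi\sqrt{\log n}}{\Lambda n},\qquad n=b^k.
\end{equation}
For $|\gamma|=1$, this is the previous $\varepsilon_k$.

\begin{Thm}\label{thm:main}
Let $X_1,X_2,\dots$ be i.i.d.\ real random variables whose law has a bounded density and charges both half-lines. Let $\gamma$ be as in Theorem \ref{thm:cauchy} and $\varepsilon_k$ as in \eqref{eq:Lambda}. As $k\to\infty$ through even integers, with $n=b^k$,
\[
\bigl(M_n(X_1+\varepsilon_kw,\dots,X_n+\varepsilon_kw)\bigr)_{w\in\HH}\ \Longrightarrow\ \bigl(\Phi_\gamma(w)\bigr)_{w\in\HH}
\]
in the topology of locally uniform convergence.
\end{Thm}

\begin{proof}
We may assume that $|\gamma|=1$. Fix an even $m$. In the sample tree, the pairs $(x_v,t_v)$ with $|v|=m$ are i.i.d., and $p(x_v)t_v=b^{-m}s_kW_v$. Since $s_k/s_{k-m}\to1$, Theorem \ref{thm:der} shows that they converge in law to the corresponding pairs in the gamma tree. The quantities $\hat f_m$, $t_o$ and $A_m$ are almost everywhere continuous functions of these pairs. So they also converge in law to their counterparts in the gamma tree, where the law of $t_o$ does not depend on $m$.

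By \eqref{eq:up}, Lemma \ref{lem:sample} and Lemma \ref{lem:gam} (ii), the sample tree satisfies
\[
\lim_{m\to\infty}\limsup_{k\to\infty}P\bigl(|f_o(w)-\hat f_m(w)|>\eta\bigr)=0,\qquad w\in\HH,\ \eta>0.
\]
By \eqref{eq:up} and Lemma \ref{lem:gam}, the gamma tree satisfies $f_o(w)-\hat f_m(w)\to0$ in probability. There $f_o$ has the law of $\Phi_\gamma$, by Corollary \ref{cor:exact}. Hence the finite-dimensional distributions converge as asserted.

The functions map $\HH$ into itself, and their values at $i$ are tight in $\HH$. By the Schwarz--Pick lemma and Montel's theorem, their laws are tight.
\end{proof}

\section{Applications}\label{sec:appl}

In this section $n=b^k$, and $k\to\infty$ through even integers.

\subsection{The threshold for the law of large numbers}

\begin{Thm}\label{thm:three}
Assume \textup{(B)}. Let $0<y_n\to0$, and put $Z^{(n)}:=M_n(X_1+iy_n,\dots,X_n+iy_n)$ and $D_n:=\Lambda ny_n/\sqrt{\log n}$.

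\textup{(i)} If $D_n\to0$, then $Z^{(n)}\Rightarrow\Cau_\gamma$.

\textup{(ii)} If $D_n\to D\in(0,\infty)$, then $Z^{(n)}\Rightarrow\Poi_{\gamma,D}$.

\textup{(iii)} $Z^{(n)}$ converges in probability to a constant if and only if $D_n\to\infty$. The constant is then $\gamma$.
\end{Thm}

\begin{proof}
Note that $D_n=\pi y_n/\varepsilon_k$. Julia's lemma gives $|F_o(iy_n)-x_o|\le y_n|F_o'(0)|$, so (i) follows from Theorem \ref{thm:der}. Assertion (ii) follows from Theorem \ref{thm:main} and Proposition \ref{prop:marg} (i). Applied along subsequences, these give the necessity in (iii).

For the sufficiency, we show that concentration near $\gamma$ persists under iteration. All indices below are even, and $\dist$ is the hyperbolic distance. For $y>0$, put
\[
P_l(R):=P\bigl(\dist(T_l(X_1+iy,\dots,X_{b^l}+iy),\gamma)>R\bigr).
\]
The Schwarz--Pick lemma in the polydisc gives $\dist(T_r(z),T_r(z'))\le\max_j\dist(z_j,z_j')$. By \eqref{eq:hr}, $\dist(T_r(z,\gamma,\dots,\gamma),\gamma)\le Cb^{-r}$ for all $z\in\HH$ and $r\ge2$. Therefore
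\[
P_{l+r}(R+Cb^{-r})\le b^{2r}P_l(R)^2,\qquad P_{l+r}(R)\le b^rP_l(R).
\]
Given $\eta>0$, choose $r$ so large that $b^{-r}\le\eta$ and $C(b^{-r}+b^{-r-2}+\cdots)\le\eta$. Suppose that $P_l(\eta)\le b^{-2r-8}$. Apply the first inequality with steps $r,r+2,r+4,\dots$. By induction, the probability before a step of length $r'$ is at most $b^{-2r'-8}$. The second inequality covers the intermediate levels. We conclude that $P_k(2\eta)\le\eta$ for all $k\ge l$.

As $D\to\infty$, we have $\Poi_{\gamma,D}\Rightarrow\delta_\gamma$. Choose $t$ such that $\Poi_{\gamma,D}(\dist(\cdot,\gamma)\ge\eta)\le b^{-2r-9}$ for all $D\ge\pi t$. Let $l$ be the least positive even integer with $t\varepsilon_l\le y_n$. If $D_n\to\infty$, then $l\to\infty$, and eventually $l\le k$ and $t\le y_n/\varepsilon_l\le b^2t$. By Theorem \ref{thm:main}, $P_l(\eta)\le b^{-2r-8}$ for $y=y_n$ and large $n$. Hence $P(\dist(Z^{(n)},\gamma)>2\eta)\le\eta$ for large $n$.
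\end{proof}

\subsection{Poles and residues}

The rational function $w\mapsto M_n(X_1+w,\dots,X_n+w)$ has simple real poles $w_j$ with negative residues $-v_j$. In the diamond network, these are the resonances and their strengths.

\begin{Cor}
Assume \textup{(B)}. In the vague topology of measures on $\RR$,
\[
\frac{\pi}{\varepsilon_k\Im\gamma}\sum_jv_j\,\delta_{w_j/\varepsilon_k}\ \Longrightarrow\ \Gamma.
\]
\end{Cor}

\begin{proof}
Locally uniform convergence of Herglotz functions implies vague convergence of their representing measures. Apply this to Theorem \ref{thm:main}.
\end{proof}

\appendix
\section{Computation of the variance}

\begin{Prop}
Let $\omega:=\gamma/\bar\gamma$ and $\operatorname{Li}_2(z):=\sum_{j\ge1}z^j/j^2$. The constant $\sigma$ in Lemma \ref{lem:walk} satisfies
\[
\sigma^2=4\Re\left(\operatorname{Li}_2\Bigl(\frac{b+\omega}{b+1}\Bigr)-\operatorname{Li}_2\Bigl(\frac{1+b\omega}{b+1}\Bigr)\right).
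\]
\end{Prop}

\begin{proof}
Start the Cauchy chain from its invariant law $\Cau_{\gamma_*}$. The conditional mean of $\log|\xi_1-\gamma|$ given $\xi_0$ is $\log|b/\xi_0-b\gamma|$. So \eqref{eq:chain} gives
\[
\sigma^2/4=\operatorname{Var}\log|\xi_0-\gamma|-\operatorname{Var}\log|1/\xi_0-\gamma|.
\]
If $X\sim\Cau_z$, then $\zeta:=(X-z)/(X-\bar z)$ is uniform on the unit circle, and
\[
X-\bar\gamma=(z-\bar\gamma)\frac{1-a\zeta}{1-\zeta},\qquad a:=\frac{\bar z-\bar\gamma}{z-\bar\gamma}.
\]
By Parseval's identity, $\operatorname{Var}\log|X-\gamma|=\frac12\sum_j|1-a^j|^2/j^2$. For $X=\xi_0$ we get $a=(1+b\omega)/(b+1)$, and for $X=1/\xi_0$ we get $a=(b+\omega)/(b+1)$. These numbers have the same modulus, and the formula follows.
\end{proof}

\begin{Exa}
Let $\mu$ be the standard Cauchy law and let $b=2$. Then $\gamma=i$, $\kappa=\int p_i\,d\Cau_{2i}=1/(3\pi)$, and $\sigma^2=4(\operatorname{Li}_2(1/3)-\operatorname{Li}_2(-1/3))$. Thus every constant in Theorem \ref{thm:three} is explicit in this case.
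\end{Exa}

\end{document}
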